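\documentclass[11pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ph}{\widehat{\mathbb{P}}}
\newcommand{\Ball}{\mathbb{B}_\varepsilon(\Ph)}
\newcommand{\xh}{\widehat{\xi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\gap}{\operatorname{gap}}

\title{\Large\sf Dimension-Free Convergence of a Lifted Lasserre Hierarchy for Piecewise Polynomial Losses over Wasserstein Balls}
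\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many levels of a sum-of-squares hierarchy are needed to minimize the expectation of a non-convex piecewise polynomial loss over a Wasserstein ball around noisy data. Suppose that the data carry Gaussian noise, the radius is $\varepsilon$, and the degree of the loss does not exceed the Wasserstein order. The role of the ambient dimension is then taken by an effective dimension $\nu$, essentially the largest number of directions in which the noise has total variance at most $\varepsilon^2$. For isotropic noise of variance $\sigma^2$ one has $\nu\le\varepsilon^2/\sigma^2$. We give a lifted hierarchy of semi-definite programs (SDPs) whose error at level $r$, relative to the local oscillation of the pieces, is $O(\sqrt{\nu/r})$. The constant is independent of the dimension, the sample size and the number of pieces. Conversely, for every noise covariance, a level proportional to $\nu$ is necessary. For polynomial losses and log-concave data this yields approximations of any fixed relative accuracy by SDPs of polynomial size whenever $\nu$ is bounded. The proof rests on a dimension-free positivity certificate governed by Gaussian widths of derivatives. It also turns a dual SDP solution into a nearly optimal distribution in the ball.
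\end{abstract}

\section{Introduction}

We study the expectation problem
\begin{equation}\tag{EP}\label{EP}
\min_{\Q\in\Ball}\E^{\Q}[g(\xi)],\qquad g(\xi)=\min_{k=1,\dots,K}\ \max_{j=1,\dots,J}g_j^{(k)}(\xi).
\end{equation}
The pieces $g_j^{(k)}$ are arbitrary polynomials of degree at most $d$ on $\R^m$. The set $\Ball$ consists of the distributions on a compact convex set $\Xi$ whose Wasserstein distance of order $p$ from the empirical distribution $\Ph$ of $\xh_1,\dots,\xh_N$ is at most $\varepsilon$.

For $p=2$, Dizon, Huang, Chuong, Li and Jeyakumar \cite{DHCLJ} introduced a lifted Lasserre hierarchy of SDPs for \eqref{EP}. They proved asymptotic convergence, and finite convergence for convex pieces under a Hessian condition. Their results leave open which level is needed. This question decides whether the approach can scale, because level $r$ uses matrices of order about $\binom{m+r}{r}$.

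\textbf{Motivation.} Problem \eqref{EP} is the inner problem of Wasserstein distributionally robust optimization (DRO). It is tractable under convexity assumptions \cite{MK}, and for smooth losses when the transport penalty is large enough to make the problem at each sample convex \cite{SND}. In general it contains global optimization, since for a large radius its value is $\min_\Xi g$. One might therefore expect the level to grow with $m$.

Noise in the data changes this. If each coordinate has noise of variance $\sigma^2$, an adversary with budget $\varepsilon$ can cancel the noise in only about $\varepsilon^2/\sigma^2$ directions. We prove that this number determines the level. No sparsity, low rank, convexity or genericity of the loss is assumed.

\textbf{Approach and methodology.} A dual solution of the hierarchy is a pseudo-expectation, which need not come from a measure. We condition it on an approximately Gaussian observation of the variable and take the conditional mean. The observation noise is split into two halves. One half is simulated by a sum-of-squares weight, and the other is a true Gaussian vector. Integration by parts then bounds every conditional covariance in terms of the true Gaussian vector. The rounding error is thus controlled by Gaussian widths of the derivatives of the pieces. At a noisy data point, these widths are in turn controlled by the oscillation of the pieces on a ball of radius $\varepsilon$.

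\textbf{Convergence of the Lasserre hierarchy.} For a polynomial of fixed degree on the sphere, the hierarchy of \cite{Las01} has relative error $O(m^2/r^2)$ once $r$ exceeds a multiple of $m$ \cite{FF}. In fixed dimension, the optimal worst-case rate on the sphere is $r^{-4}$ \cite{BGH}, and faster rates hold on average when the coefficients are random \cite{BKS26}. The constants in the latter results depend on the dimension. For Wasserstein DRO, Zhang and Zhong \cite{ZZ} bound the gap at a fixed level by $O(\varepsilon)$, with a constant that may grow polynomially with $m$. They improve this to $O(\varepsilon^2)$ for a single polynomial under a convexity condition on the support.

For levels below the dimension, additive bounds in Frobenius norm are known for related tensor problems \cite{BCY,BKS14}. For forms on the sphere, the approximation ratio $O((m/r)^{d/2-1})$ is due to Bhattiprolu et al.\ \cite{BGGLT}; see also \cite{HKPT} for cubics. To our knowledge, no dimension-free relative error bound was known for hierarchies for \eqref{EP}.

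\textit{\textsf{Key contributions.}}
\begin{itemize}
\item We prove an effective positivity certificate for piecewise polynomials. The margin it requires is a sum of Gaussian widths, with a constant depending only on the degree (Theorem~\ref{thm:psatz}).
\item We build a hierarchy for \eqref{EP} from this certificate and bound its error for arbitrary data. Each optimal dual solution can be rounded to a distribution in $\Ball$ that is optimal up to the same error (Theorem~\ref{thm:hier}). Recovery of solutions is listed as an open direction in \cite{DHCLJ}.
\item For noisy data and $d\le p$, we show that the relative error is $O(\sqrt{\nu/r})$, uniformly in $m,N,J,K$ (Theorem~\ref{thm:main}). For a polynomial loss and log-concave data, the error is relative to the range of $\E^\Q[g]$ over the ball (Corollary~\ref{cor:ptas}).
\item We show that for every noise covariance a level proportional to $\nu$ is necessary. For isotropic noise, the dimension-free rate $\varepsilon/(\sigma\sqrt r)$ is also optimal (Theorem~\ref{thm:lower}).
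\end{itemize}

\textit{\textsf{Originality.}} Several ingredients are borrowed. Rounding by conditioning and reweighting comes from \cite{BRS,BKS14}. For true measures, decorrelation by Gaussian observations and the Gaussian width of gradients come from Eldan's work \cite{El18,El20}; see also \cite{EM}. Higher-order widths occur in Lata{\l}a's estimates for Gaussian chaos \cite{Lat}. Sum-of-squares weights for a maximum of polynomials are used by Bach \cite{Bach}. The new steps are the decorrelation inequality for pseudo-expectations (Lemma~\ref{lem:decor}), the resulting certificate, and the identification of the effective dimension of \eqref{EP}.

\textit{\textsf{Organization.}} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sdp} proves the certificate and analyses the hierarchy for arbitrary data. Section~\ref{sec:noise} proves the upper and lower bounds for noisy data. Section~\ref{sec:port} treats a decision problem, and Section~\ref{sec:concl} discusses limitations. Two elementary lemmas are proved in the appendix.

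\section{Preliminaries}\label{sec:prelim}

We write $[a{:}b]=\{a,\dots,b\}$, $|\cdot|$ for the Euclidean norm, and $B(x,\rho)$ for the closed Euclidean ball. The letters $G,G_1,G_2,\dots$ denote independent standard Gaussian vectors. Positive constants such as $C_d,C_p,c_p$ depend only on their subscripts and may change from line to line.

\subsection{Wasserstein Ambiguity}

Let $p\ge2$ be an even integer, let $\varepsilon>0$, and put $\varphi_i(\xi)=|\xi-\xh_i|^p$. The data lie in $\Xi$. The ball $\Ball$ consists of the mixtures $\Q=\frac1N\sum_i\Q_i$ of probability measures $\Q_i$ on $\Xi$ with $\frac1N\sum_i\E^{\Q_i}[\varphi_i]\le\varepsilon^p$. Integration gives weak duality: if $\lambda\ge0$ and $g+\lambda\varphi_i-\alpha_i\ge0$ on $\Xi$ for all $i$, then
\begin{equation}\label{eq:weak}
-\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\alpha_i\le\min\eqref{EP}.
\end{equation}

A polynomial is \emph{SOS-convex} if its Hessian is $H^\top H$ for a polynomial matrix $H$. We assume that
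\[
\Xi=\{\xi\in\R^m:h_\ell(\xi)\ge0,\ \ell\in[1{:}L]\}
\]
is compact and that each $-h_\ell$ is SOS-convex. This covers polytopes and intersections of ellipsoids. The costs $\varphi_i$ are SOS-convex. We take $d\ge2$ and fix an integer $D\ge\max\{d,p,\deg h_1,\dots,\deg h_L\}$.

\subsection{Sums of Squares on a Sphere}

We lift the ball $B(x,\rho)$ to the sphere
\[
S(x,\rho)=\{(\xi,\widetilde\xi)\in\R^m\times\R:\ |\xi-x|^2+\widetilde\xi^{\,2}=\rho^2\}.
\]
For such a sphere $S$, let $\R[S]_{2r}$ be the space of functions on $S$ given by polynomials of degree at most $2r$. Let $\Sigma^2_{2r}(S)$ be the cone of sums of squares of polynomials of degree at most $r$. The function $1$ has a positive definite Gram matrix, since on the unit sphere it equals $\frac1{r+1}\sum_{i=0}^r|z|^{2i}$. In particular it is an interior point of $\Sigma^2_{2r}(S)$.

A \emph{positive functional of order $r$} is a linear functional $\cL$ on $\R[S]_{2r}$ that is non-negative on $\Sigma^2_{2r}(S)$. It vanishes if $\cL(1)=0$, and it is called a \emph{pseudo-expectation} if $\cL(1)=1$. The pseudo-expectations of a given order form a compact set. If $w\in\Sigma^2_{2n}(S)$ with $n\le r$, then $f\mapsto\cL(wf)$ is a positive functional of order $r-n$.

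\begin{proposition}[\textbf{Jensen's inequality} \cite{Las09}]\label{prop:jensen}
If $\cL$ is a pseudo-expectation of order $r$ in the variable $z$, and $f$ is SOS-convex of degree at most $2r$, then $f(\cL(z))\le\cL(f)$.
\end{proposition}

On the unit sphere this gives $|\cL(z)|\le1$.

\subsection{Gaussian Widths}

For a symmetric $q$-linear form $T$, let $T[v_1,\dots,v_b]$ be the form obtained by fixing $b$ arguments, and let $\|T\|=\max\{|T[v_1,\dots,v_q]|:|v_i|\le1\}$. An argument $z^c$ stands for $c$ copies of $z$.

\begin{definition}[Widths and oscillation]
For a finite family $\cT$ of symmetric $q$-linear forms and $0\le b<q$, put
\[
W_b(\cT)=\E\max_{T\in\cT}\|T[G_1,\dots,G_b]\|.
\]
For the loss in \eqref{EP} and $x\in\R^m$, put
\[
W_{q,b}(x)=W_b\big(\{\nabla^qg_j^{(k)}(x)\}_{j,k}\big),\qquad
\osc(x)=\max_{j,k}\max_{|u|\le\varepsilon}\big|g_j^{(k)}(x+u)-g_j^{(k)}(x)\big|.
\]
Our bounds involve the pairs in $I_d=\{(q,b):2\le q\le d,\ 1\le b\le\max(1,q-2)\}$.
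\end{definition}

The coefficients of a univariate polynomial of degree at most $d$ are bounded by $C_d$ times its sup norm on $[-1,1]$. Restricting the pieces to lines through $x$ and polarizing therefore gives
\begin{equation}\label{eq:coef}
\varepsilon^qW_{q,0}(x)\le C_d\osc(x),\qquad q\in[1{:}d].
\end{equation}

\section{Expectation Problems: SDPs with Dimension-Free Error Bounds}\label{sec:sdp}

\subsection{Effective Positivity Representation for Piecewise Polynomials}

In this subsection $K=1$ and we omit the superscript $k$. Compactness of $\Xi$ is not needed here, and $L=0$ is allowed. With a sufficiently large constant $C_d$, define
\[
\mathcal E_r(x,\rho)=C_d\sum_{(q,b)\in I_d}\rho^q\,r^{-b/2}\,W_{q,b}(x).
\]

\begin{theorem}[\textbf{Dimension-free lifted Positivstellensatz}]\label{thm:psatz}
Let $r\ge d$, let $S=S(x,\rho)$, and let $f\in\R[\xi]$ be SOS-convex of degree at most $D$. Suppose that
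\[
f(\xi)+\max_{j\in[1{:}J]}g_j(\xi)>\mathcal E_r(x,\rho)\qquad\text{for all }\xi\in\Xi\cap B(x,\rho).
\]
Then there are $\eta_j,s_\ell\in\Sigma^2_{2r}(S)$ such that
\begin{equation}\label{eq:cert}
\sum_{j=1}^J\eta_j=1,\qquad f+\sum_{j=1}^J\eta_jg_j-\sum_{\ell=1}^Ls_\ell h_\ell\in\Sigma^2_{2r+2D}(S).
\end{equation}
\end{theorem}

We first construct a rounding on the unit sphere $S\subset\R^{m+1}$, with variable $z$. Fix $n\ge1$. Lemma~\ref{lem:hermite} provides univariate polynomials $\chi,\psi$ of degree at most $n$ such that, for a standard normal variable $\zeta$,
\begin{equation}\label{eq:chi}
\chi'=\tfrac{\sqrt n}{2}\chi+\psi,\qquad\E\chi(\zeta)^2=1,\qquad\E\psi(\zeta)^2\le1.
\end{equation}
Let $X,Z$ be independent standard Gaussian vectors in $\R^{m+1}$, and set
\[
w_y(z)=\E_Z\,\chi\Big(\frac{(y+Z)^\top z}{\sqrt2}\Big)^2,\qquad y\in\R^{m+1}.
\]
Averaging Gram matrices shows that $w_y\in\Sigma^2_{2n}(S)$. Also $\E_Xw_X=1$ on $S$.

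Let $\cL$ be a pseudo-expectation of order greater than $n$. The function $y\mapsto\cL(\chi(y^\top z)^2)$ is a non-negative polynomial with Gaussian mean one. Hence $\cL(w_y)>0$ for every $y$. Define
\[
\cL_y(f)=\frac{\cL(w_yf)}{\cL(w_y)},\qquad\mu_y=\cL_y(z),\qquad
\overline\E\,F(y)=\E_X[\cL(w_X)F(X)].
\]
Then $\overline\E$ is expectation with respect to a true probability measure, $\overline\E\,\cL_y(f)=\cL(f)$, and $|\mu_y|\le1$. The rounding returns the random point $\mu_y$.

To analyse it we use a relaxed norm. For a symmetric $q$-linear form $T$ and an integer $\kappa\ge q/2$, let
\[
\|T\|_\kappa=\sup\big|\cL'\big(T[v_1,\dots,v_{q-c},z^c]\big)\big|,
\]
where the supremum is over $c\in[0{:}q]$, vectors $|v_i|\le1$, and pseudo-expectations $\cL'$ of order $\kappa$. This norm is non-increasing in $\kappa$. It equals $\|T\|$ when $q\le2$, because $|\cL'(z)|\le1$ and, for $q=2$, the quadratic forms $\|T\||z|^2\pm T[z,z]$ are sums of squares.

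\begin{lemma}[\textbf{Decorrelation}]\label{lem:decor}
Let $\cT$ be a finite family of symmetric $q$-linear forms, $q\ge2$. Let $\kappa\ge(q-1)/2$ be an integer, and let $\cL$ have order at least $n+\kappa+1$. Put
\[
\Delta(y)=\sup\big|\cL_y\big(T[v_1,\dots,v_{q-c},z^c]\big)-T[v_1,\dots,v_{q-c},\mu_y^c]\big|,
\]
where the supremum is over $T\in\cT$, $c\in[0{:}q]$ and $|v_i|\le1$. Then
\[
\overline\E\,\Delta(y)\le\frac{20q}{\sqrt n}\ \E\max_{T\in\cT}\|T[G]\|_\kappa .
\]
\end{lemma}

\begin{proof}
Write $A(u)=\max_T\|T[u]\|_\kappa$ and $A_0=\max_T\|T\|_{\kappa+1}$. Fix $y$, $T$, $c$ and $v=(v_1,\dots,v_{q-c})$. Telescoping gives
\[
T[v,z^c]-T[v,\mu_y^c]=\sum_{i=0}^{c-1}(z-\mu_y)^\top\Psi_i(z),\qquad
\Psi_i(z)=T[v,\mu_y^{c-1-i},z^i,\cdot\,].
\]
Fix one summand and put $\Phi=\Psi_i-\cL_y(\Psi_i)$. Then $\cL_y(\Phi)=0$ and
\[
\cL_y\big((z-\mu_y)^\top\Psi_i\big)=\cL_y(z^\top\Phi).
\]
For every positive functional $\Lambda$ of order $\kappa+1$ and every vector $u$, the definition of the relaxed norm gives
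\begin{equation}\label{eq:two}
|\Lambda(u^\top\Phi)|\le2\Lambda(1)A(u),\qquad|\Lambda(z^\top\Phi)|\le2\Lambda(1)A_0.
\end{equation}
In the second bound, the term $\Lambda(z)^\top\cL_y(\Psi_i)$ is estimated using $|\Lambda(z)|\le\Lambda(1)$.

Put $Y=(y+Z)/\sqrt2$ and $Y'=(y-Z)/\sqrt2$. In the rest of the proof, $\chi$ and $\psi$ are evaluated at $Y^\top z$. Gaussian integration by parts and \eqref{eq:chi} give
\[
\sqrt2\,\E_Z[Z\chi^2]=z\,\E_Z[2\chi\chi']=\sqrt n\,z\,w_y+2z\,\E_Z[\chi\psi].
\]
Take the inner product with $\Phi(z)$, which does not depend on $Z$, and apply $\cL$. Since $Z=y-\sqrt2Y'$ and $\cL(w_y\,y^\top\Phi)=0$, we obtain
\begin{equation}\label{eq:stein}
\sqrt n\,\cL(w_y\,z^\top\Phi)=-2\E_Z\cL(\chi^2\,Y'^\top\Phi)-2\E_Z\cL(\chi\psi\,z^\top\Phi).
\end{equation}
Apply \eqref{eq:two} to the first term with $\Lambda=\cL(\chi^2\,\cdot)$. For the second term, use $4\chi\psi=(\chi+\psi)^2-(\chi-\psi)^2$ and take $\Lambda=\cL((\chi\pm\psi)^2\,\cdot)$. The resulting bounds do not depend on $T,c,v,i$. Summing over the at most $q$ values of $i$ yields
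\[
\sqrt n\,\cL(w_y)\Delta(y)\le q\Big(4\E_Z\big[\cL(\chi^2)A(Y')\big]+2A_0\E_Z\cL(\chi^2+\psi^2)\Big).
\]
Now set $y=X$ and take expectations. Then $Y$ and $Y'$ are \emph{independent} standard Gaussian vectors, and $\cL(\chi^2)$ depends only on $Y$. By \eqref{eq:chi},
\[
\sqrt n\ \overline\E\,\Delta(y)\le q\big(4\E A(G)+4A_0\big).
\]
Lemma~\ref{lem:compare} gives $A_0\le4\E A(G)$, which completes the proof.
\end{proof}

The form $T[G]$ has one argument fewer than $T$. This allows us to remove the relaxed norms by induction.

\begin{lemma}[\textbf{Relaxed norms and widths}]\label{lem:norms}
For every finite family $\cT$ of symmetric $q$-linear forms, $q\ge1$,
\[
\max_{T\in\cT}\|T\|_{q(n+1)}\le C_q\sum_{b=0}^{\max(0,q-2)}n^{-b/2}W_b(\cT).
\]
\end{lemma}

\begin{proof}
For $q\le2$ the left side is $W_0(\cT)$. Let $q\ge3$ and $\kappa=(q-1)(n+1)$, so that $n+\kappa+1=q(n+1)$. We have $\cL=\overline\E\,\cL_y$ on polynomials of degree at most $q$, and $|T[v,\mu_y^c]|\le\|T\|$. Lemma~\ref{lem:decor} therefore gives
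\[
\max_T\|T\|_{q(n+1)}\le W_0(\cT)+\frac{20q}{\sqrt n}\,\E\max_T\|T[G]\|_{(q-1)(n+1)}.
\]
Apply the induction hypothesis to $\cT[G]=\{T[G]:T\in\cT\}$, and use $\E\,W_b(\cT[G])=W_{b+1}(\cT)$.
\end{proof}

We return to $S=S(x,\rho)$. A pair $(\cL,\cM)$ is \emph{admissible} if $\cL$ is a positive functional of order $r+D$, $\cM$ is a linear functional on $\R[S]_{2r}$, and
\begin{equation}\label{eq:adm}
\cL(wh_\ell)\ge0,\qquad\cM(w)\ge\cL(wg_j)\qquad\text{for all }w\in\Sigma^2_{2r}(S)\text{ and all }\ell,j.
\end{equation}

\begin{proposition}[\textbf{Rounding}]\label{prop:round}
Let $r\ge d$, and let $(\cL,\cM)$ be admissible with $\cL(1)=1$. There is a random point $U\in\Xi\cap B(x,\rho)$ such that
\[
\E\max_jg_j(U)\le\cM(1)+\mathcal E_r(x,\rho),
\]
and $\E f(U)\le\cL(f)$ for every SOS-convex $f\in\R[\xi]$ of degree at most $D$.
\end{proposition}

\begin{proof}
Use the coordinates $z=(\xi-x,\widetilde\xi)/\rho$, and take $n=\lfloor r/d\rfloor$. Then $n\ge r/(2d)$ and $r+D\ge d(n+1)$. Let $U=\cL_y(\xi)$, with $y$ drawn as above. Since $|\mu_y|\le1$, we have $U\in B(x,\rho)$. Proposition~\ref{prop:jensen} and \eqref{eq:adm} give $h_\ell(U)\ge\cL_y(h_\ell)\ge0$, so $U\in\Xi$. Proposition~\ref{prop:jensen} also gives $\overline\E f(U)\le\overline\E\,\cL_y(f)=\cL(f)$.

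By \eqref{eq:adm}, $\max_j\cL_y(g_j)\le\cM(w_y)/\cL(w_y)$. Hence
\[
\overline\E\max_j\cL_y(g_j)\le\E_X\cM(w_X)=\cM(1).
\]
It remains to compare $\cL_y(g_j)$ with $g_j(U)$. Write $g_j=\sum_{q=0}^d\rho^q\,\nabla^qg_j(x)[z^q]/q!$, where the forms ignore the last coordinate of $z$. This extension to $\R^{m+1}$ does not change their widths. The terms with $q\le1$ contribute nothing to the difference. For $q\ge2$, apply Lemma~\ref{lem:decor} with $\kappa=(q-1)(n+1)$, and then Lemma~\ref{lem:norms} to the forms $\nabla^qg_j(x)[G]$. This gives
\[
\overline\E\max_j|\cL_y(g_j)-g_j(U)|\le C_d\sum_{(q,b)\in I_d}\rho^qn^{-b/2}W_{q,b}(x),
\]
which is at most $\mathcal E_r(x,\rho)$ once the constant in $\mathcal E_r$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psatz}]
Maximize $\alpha$ subject to \eqref{eq:cert} with $f-\alpha$ in place of $f$. This SDP is strictly feasible: take $\eta_j=1/J$, $s_\ell=1$ and $\alpha$ very negative. Its feasible values of $\alpha$ are closed downwards, so it suffices to show that its value is positive. If the value is finite, SDP duality expresses it as $\cL(f)+\cM(1)$ for an admissible pair with $\cL(1)=1$. Here $\cM$ is the multiplier of the equation $\sum_j\eta_j=1$. By Proposition~\ref{prop:round},
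\[
\cL(f)+\cM(1)\ge\E\big[f(U)+\max_jg_j(U)\big]-\mathcal E_r(x,\rho)>0.\qedhere
\]
\end{proof}

\begin{remark}[Earlier bounds]\label{rem:earlier}
For a single form $T$ on $\R^m$, one has $W_b(\{T\})\le\|T\|_F$, the Frobenius norm, and $W_b(\{T\})\le m^{b/2}\|T\|$. The first estimate gives additive bounds of the type in \cite{BCY,BKS14}. The second, inserted in Lemma~\ref{lem:norms}, gives the ratio $O((m/r)^{d/2-1})$ of \cite{BGGLT} for $r\le m$. The widths can be much smaller than both estimates. For the form $\sum_i\xi_i^3$, both estimates of $W_1$ equal $\sqrt m$, whereas $W_1=\E\|G\|_\infty=O(\sqrt{\log m})$.
\end{remark}

\subsection{Converging Hierarchy of SDPs}

The margin $\mathcal E_r(x,\rho)$ grows with $\rho$. We therefore apply the certificate on dyadic shells around each data point, so that a large margin is paid only for mass that travels far. Put $\rho_{-1}=0$ and $\rho_a=2^a\varepsilon$ for $a\in[0{:}\bar a]$, where $\bar a\ge0$ is the least integer with $\rho_{\bar a}\ge\operatorname{diam}\Xi$. Write $S_{i,a}=S(\xh_i,\rho_a)$. Level $r$ of the hierarchy is the SDP
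\begin{equation}\tag{LD$_r$}\label{LD}
\begin{aligned}
\sup_{\lambda\ge0,\ \alpha_i\in\R}\quad&-\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\alpha_i\\
\text{s.t.}\quad&\text{for each }(i,k,a)\text{ there are }\theta\ge0\text{ and }\eta_j,s_\ell\in\Sigma^2_{2r}(S_{i,a})\text{ with }\textstyle\sum_j\eta_j=1,\\
&\sum_j\eta_jg_j^{(k)}+\lambda\varphi_i-\alpha_i-\theta(\varphi_i-\rho_{a-1}^p)-\sum_\ell s_\ell h_\ell\in\Sigma^2_{2r+2D}(S_{i,a}).
\end{aligned}
\end{equation}
As in \cite{DHCLJ}, the certificates have $m+1$ variables. Here the extra variable lifts a ball to a sphere, while there it is an epigraph variable. There are $NK(\bar a+1)$ certificates. Each has $J+L+1$ Gram matrices of order at most $\binom{m+1+r+D}{r+D}$.

\begin{theorem}[\textbf{Error bound and recovery of a distribution}]\label{thm:hier}
Let $d\le p$ and $r\ge d$. With a sufficiently large constant $C_p$, put
\begin{equation}\label{eq:Br}
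\mathcal B_r=C_p\sum_{(q,b)\in I_d}\varepsilon^qr^{-b/2}\Big(\frac1N\sum_{i=1}^NW_{q,b}(\xh_i)^p\Big)^{1/p}.
\end{equation}
The dual of \eqref{LD} has an optimal solution, and rounding any such solution gives $\Q_r\in\Ball$ with
\[
\val\eqref{LD}\le\min\eqref{EP}\le\E^{\Q_r}[g]\le\val\eqref{LD}+\mathcal B_r.
\]
\end{theorem}

\begin{proof}
Let $(\lambda,\alpha)$ be feasible, and fix $i$ and $\xi\in\Xi$. Choose $a$ with $\rho_{a-1}\le|\xi-\xh_i|\le\rho_a$, and lift $\xi$ to $S_{i,a}$. Evaluating the certificates there gives $\max_jg_j^{(k)}(\xi)+\lambda\varphi_i(\xi)-\alpha_i\ge0$ for every $k$. The first inequality follows from \eqref{eq:weak}.

The SDP is thus bounded. It is strictly feasible as in the proof of Theorem~\ref{thm:psatz}, with $\lambda=\theta=1$. Hence its dual is attained without a gap. An optimal dual solution consists of pairs $(\cL_{ika},\cM_{ika})$, admissible on $S_{i,a}$ for the pieces $g^{(k)}_j$. Writing $t_{ika}=\cL_{ika}(1)$, they satisfy
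\begin{equation}\label{eq:dual}
\sum_{k,a}t_{ika}=1,\qquad
\frac1N\sum_{i,k,a}\cL_{ika}(\varphi_i)\le\varepsilon^p,\qquad
\cL_{ika}(\varphi_i)\ge\rho_{a-1}^p\,t_{ika},
\end{equation}
and $\frac1N\sum_{i,k,a}\cM_{ika}(1)=\val\eqref{LD}$.

If $t_{ika}=0$, then $\cL_{ika}=0$ and $\cM_{ika}(1)\ge0$, and we discard the pair. Otherwise, divide the pair by $t_{ika}$ and let $U_{ika}$ be given by Proposition~\ref{prop:round}. Define
\[
\Q_r=\frac1N\sum_{i,k,a}t_{ika}\operatorname{Law}(U_{ika}).
\]
Since $t_{ika}\E\varphi_i(U_{ika})\le\cL_{ika}(\varphi_i)$, we have $\Q_r\in\Ball$. Since $g\le\max_jg_j^{(k)}$ for each $k$, and widths increase with the family of forms,
\begin{equation}\label{eq:presum}
\E^{\Q_r}[g]\le\val\eqref{LD}+C_d\sum_{(q,b)\in I_d}r^{-b/2}\,\frac1N\sum_{i,k,a}t_{ika}\,\rho_a^q\,W_{q,b}(\xh_i).
\end{equation}
The weights $t_{ika}/N$ sum to one, and \eqref{eq:dual} gives $\frac1N\sum t_{ika}\rho_a^p\le(1+2^p)\varepsilon^p\le(3\varepsilon)^p$. For $q<p$, apply H\"older's inequality with exponents $p/q$ and $p/(p-q)\le p$. It bounds the inner average in \eqref{eq:presum} by
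\[
(3\varepsilon)^q\Big(\frac1N\sum_iW_{q,b}(\xh_i)^p\Big)^{1/p}.
\]
For $q=p$ the same bound holds, because then $q=d$ and $W_{q,b}$ is constant.
\end{proof}

\begin{remark}[Degree above the Wasserstein order]
Inequality \eqref{eq:presum} holds for every $d$. If $d>p$, it bounds the terms with $q\ge p$ by $C_d\,\varepsilon^p\rho_{\bar a}^{\,q-p}r^{-b/2}\max_iW_{q,b}(\xh_i)$. So for $p=2$ and losses of any degree, the hierarchy still converges at rate $r^{-1/2}$ with no explicit factor of $m$, but the diameter of $\Xi$ enters the bound.
\end{remark}

\section{Noisy Data and the Effective Dimension}\label{sec:noise}

From now on $d\le p$. In the spirit of smoothed analysis \cite{ST}, the loss is fixed and
\[
\xh_i=x_i+\Gamma_i,\qquad\Gamma_i\sim\mathcal N(0,V).
\]
The signals $x_i$ are arbitrary. They may be random, provided that $\Gamma_i$ is independent of $x_i$. The support $\Xi$ must contain the data and may be chosen after seeing them; the bound $\mathcal B_r$ does not depend on it. Let $\sigma_1^2\le\dots\le\sigma_m^2$ be the eigenvalues of $V$, some of which may be zero.

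\begin{definition}[Effective dimension]
With the conventions $\sigma_{m+1}=\infty$ and $\varepsilon^2/0=\infty$, put
\[
\nu=\min_{t\in[0{:}m]}\Big(t+\frac{\varepsilon^2}{\sigma_{t+1}^2}\Big),\qquad
m_\varepsilon=\max\{t\in[0{:}m]:\sigma_1^2+\dots+\sigma_t^2\le\varepsilon^2\}.
\]
\end{definition}

The integer $m_\varepsilon$ is the largest number of directions in which the noise can be cancelled at mean-square cost $\varepsilon^2$. The two quantities are comparable:
\begin{equation}\label{eq:nu}
m_\varepsilon\le\nu\le2m_\varepsilon+1.
\end{equation}
Indeed, $(m_\varepsilon-t)\sigma_{t+1}^2\le\varepsilon^2$ for $t<m_\varepsilon$, and $(m_\varepsilon+1)\sigma^2_{m_\varepsilon+1}>\varepsilon^2$. For $V=\sigma^2I$ we have $\nu=\min(m,\varepsilon^2/\sigma^2)$.

\subsection{Convergence at a Level Independent of the Dimension}

For a function $F\ge0$ on $\R^m$, write $\langle F\rangle=\big(\frac1N\sum_i\E F(\xh_i)^p\big)^{1/p}$. Put
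\[
\gap_r=\min\eqref{EP}-\val\eqref{LD}.
\]
We measure the gap against $\langle\osc\rangle$, the typical change of a piece under a move of length $\varepsilon$.

\begin{theorem}[\textbf{Dimension-free convergence}]\label{thm:main}
For every $r\ge\max(d,\nu)$, we have $0\le\gap_r\le\mathcal B_r$ and
\[
\big(\E\,\mathcal B_r^p\big)^{1/p}\le C_p\sqrt{\frac{\nu}{r}}\ \langle\osc\rangle .
\]
The constant is independent of $m,N,J,K$, the support, the radius, the signals, the noise covariance and the coefficients of the loss.
\end{theorem}

\begin{proof}
The bounds on $\gap_r$ are in Theorem~\ref{thm:hier}. For the rest we use a Gaussian Bernstein inequality, obtained by the standard rotation argument (see \cite{EI}). Let $F$ be a polynomial map of degree at most $d$ into a finite-dimensional normed space, and let $Z,Z'$ be independent standard Gaussian vectors in a subspace of $\R^m$. Then, for all $x$ and $\sigma>0$,
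\begin{equation}\label{eq:bern}
\big(\E\|\partial_{Z'}F(x+\sigma Z)\|^p\big)^{1/p}\le\frac d\sigma\big(\E\|F(x+\sigma Z)\|^p\big)^{1/p}.
\end{equation}
To see this, consider $P(\vartheta)=F(x+\sigma Z\cos\vartheta+\sigma Z'\sin\vartheta)$. It is a trigonometric polynomial of degree at most $d$ with values in an $L^p$ space, and its norm does not depend on $\vartheta$. Bernstein's inequality $\|P'(0)\|\le d\sup_\vartheta\|P(\vartheta)\|$ holds in every normed space, by the scalar case and the Hahn--Banach theorem. This is \eqref{eq:bern}.

Let $t$ attain the minimum defining $\nu$. Put $\sigma=\sigma_{t+1}$, and let $E$ be spanned by eigenvectors for $\sigma_1^2,\dots,\sigma_t^2$. Fix $1\le b<q\le d$, and split the last Gaussian vector in $W_{q,b}$ as $G_b=G'+Z'$, with $G'\in E$ and $Z'\in E^\perp$. Since $\E|G'|\le\sqrt t$,
\begin{equation}\label{eq:split}
W_{q,b}(x)\le\sqrt t\,W_{q,b-1}(x)+\E_{Z'}\|\partial_{Z'}F(x)\|_* .
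\end{equation}
Here $F(x)=(\nabla^{q-1}g_j^{(k)}(x))_{j,k}$, and $\|\cdot\|_*$ is the norm on tuples of forms given by $W_{b-1}$. Thus $\|F(x)\|_*=W_{q-1,b-1}(x)$.

If $t=m$, the last term in \eqref{eq:split} vanishes. Otherwise $\xh_i$ has the law of $x_i'+\sigma Z$, where $Z$ is standard Gaussian in $E^\perp$ and independent of $x_i'$. Apply Jensen's inequality in $Z'$, and then \eqref{eq:bern} conditionally on $x_i'$. In both cases, the numbers $A_{q,b}=\varepsilon^q\langle W_{q,b}\rangle$ satisfy
\[
A_{q,b}\le\sqrt t\,A_{q,b-1}+\frac{d\varepsilon}{\sigma}A_{q-1,b-1}\le d\sqrt\nu\,\big(A_{q,b-1}+A_{q-1,b-1}\big).
\]
After $b$ steps, only terms $A_{q',0}$ with $q'\ge q-b\ge1$ remain. By \eqref{eq:coef},
\begin{equation}\label{eq:widthbound}
\varepsilon^q\langle W_{q,b}\rangle\le C_d\,\nu^{b/2}\langle\osc\rangle .
\end{equation}
Minkowski's inequality in \eqref{eq:Br} now gives $(\E\mathcal B_r^p)^{1/p}\le C_p\sum_{(q,b)\in I_d}(\nu/r)^{b/2}\langle\osc\rangle$. The claim follows, since $b\ge1$ and $\nu\le r$.
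\end{proof}

For a polynomial loss, the error can be measured against the range of the objective, as is customary in polynomial optimization. We use the following theorem of Carbery and Wright \cite{CW}. If $\xi$ is a log-concave random vector and $F$ is a polynomial map of degree at most $p$ into a normed space, then, in every dimension,
\begin{equation}\label{eq:cw}
\big(\E\|F(\xi)\|^{2p}\big)^{1/(2p)}\le C_p\,\E\|F(\xi)\|.
\end{equation}

\begin{corollary}[\textbf{Relative approximation for polynomial losses}]\label{cor:ptas}
Let $J=K=1$. Suppose that the pairs $(x_i,\Gamma_i)$ are independent and identically distributed, that $x_i$ is log-concave, and that $\Xi$ contains the balls $B(\xh_i,\varepsilon)$. With probability at least $1-C_p/N$, for all $r\ge\max(d,\nu)$,
\[
\gap_r\le\mathcal B_r\le C_p\sqrt{\frac\nu r}\,\Big(\max_{\Q\in\Ball}\E^\Q[g]-\min_{\Q\in\Ball}\E^\Q[g]\Big).
\]
\end{corollary}

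\begin{proof}
The data are log-concave, and each of the functions $W_{q,b}$ and $\osc$ is the norm of a polynomial map. By \eqref{eq:cw} and Chebyshev's inequality, the following hold together with probability at least $1-C_p/N$:
\[
\frac1N\sum_iW_{q,b}(\xh_i)^p\le2\langle W_{q,b}\rangle^p\ \text{ for all }(q,b)\in I_d,\qquad
\frac1N\sum_i\osc(\xh_i)\ge\tfrac12\E\osc(\xh_1)\ge c_p\langle\osc\rangle .
\]
On this event, \eqref{eq:widthbound} gives $\mathcal B_r\le C_p\sqrt{\nu/r}\,\frac1N\sum_i\osc(\xh_i)$. Moving every $\xh_i$ to a maximizer of $g$ on $B(\xh_i,\varepsilon)$ gives a member of $\Ball$, and so does moving it to a minimizer. Their objective values differ by at least $\frac1N\sum_i\osc(\xh_i)$.
\end{proof}

Thus relative accuracy $\delta\in(0,1)$ is reached at level $O(1+\nu/\delta^2)$. Fix $\delta$, $p$ and $D$, and let the noise be isotropic. The Gram matrices then have order polynomial in $m$ when $\varepsilon=O(\sigma)$. They have order $\exp(o(m))$ whenever $\varepsilon=o(\sigma\sqrt m)$, that is, whenever the radius is small compared with the length of the noise vector.

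\subsection{Necessity of the Effective Dimension}

\begin{theorem}[\textbf{Matching lower bound}]\label{thm:lower}
Let $V$ be any covariance matrix, and let $\xh_i\sim\mathcal N(0,V)$. Suppose that $r\ge1$ and $n:=1500r\le m$, and put $\tau^2=\sigma_1^2+\dots+\sigma_n^2$. There is a piecewise quadratic loss with $\langle\osc\rangle>0$ such that, for every $N$ and every choice of $\Xi$ containing the balls $B(\xh_i,\varepsilon)$,
\[
\E\gap_r\ge c_p\min\Big(1,\frac\varepsilon\tau\Big)\langle\osc\rangle .
\]
In particular:
\begin{enumerate}
\item[(i)] if $r\le m_\varepsilon/1500$, then $\E\gap_r\ge c_p\langle\osc\rangle$;
\item[(ii)] if $V=\sigma^2I$ and $\varepsilon^2/\sigma^2\le r\le m/1500$, then $\E\gap_r\ge c_p\sqrt{\nu/r}\,\langle\osc\rangle$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use an orthonormal eigenbasis of $V$, and let $\xi'\in\R^n$ consist of the first $n$ coordinates of $\xi$. Let $\mathcal C$ be a finite $(\varepsilon/10)$-net of $B(0,4\tau)\subset\R^n$, contained in that ball. Let $\mathcal A$ be a finite $\frac12$-net of the unit sphere of $\R^n$, so that $\max_{e\in\mathcal A}e^\top u\ge\frac78|u|$ for all $u$. For $c\in\mathcal C$ put
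\[
g^{(c)}(\xi)=\max\Big\{0.81-|u|^2,\ \max_{e\in\mathcal A}\big(e^\top u-0.2\big)\Big\},\qquad u=\frac{\xi'-c}{\varepsilon}.
\]
Let $g$ be the minimum of these functions and the constant $1$. Distinguishing the cases $|u|\le0.7$ and $|u|>0.7$ shows that $g^{(c)}\ge0.32$ everywhere. Hence $\min\eqref{EP}\ge0.32$.

Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Bonami's inequality states that $\|P\|_t\le(t-1)^{k/2}\|P\|_2$ for every polynomial $P(v)$ of degree at most $k$ and every $t\ge2$ \cite[Theorem~9.21]{OD}. For $\deg P\le r$ and $|e|=1$, H\"older's inequality then gives
\begin{equation}\label{eq:bonami}
\E[P^2\,e^\top v]\le\|P\|_{2+1/r}^2\,\|e^\top v\|_{2r+1}
\le\Big(1+\frac1r\Big)^r\sqrt{\frac{2r}{n}}\ \E P^2\le0.1\,\E P^2 .
\end{equation}

Let $(\lambda,\alpha)$ be feasible for \eqref{LD}. Evaluating the certificate of the constant block at $\xi=\xh_i$, with $a=0$, gives $\alpha_i\le1$ for every $i$.

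Suppose that $|\xh_i'|\le4\tau$, and choose $c\in\mathcal C$ within $\varepsilon/10$ of $\xh_i'$. Evaluate the certificate for the block $c$ and $a=0$ at the random point $\xi=\xh_i+\varepsilon(v,0)$, $\widetilde\xi=0$. This point lies in $\Xi$ and satisfies $|u-v|\le0.1$. So the quadratic piece is non-positive there, and the piece indexed by $e$ is at most $e^\top v-0.1$. By \eqref{eq:bonami}, every term $\eta_jg_j^{(c)}$ has non-positive expectation over $v$. Averaging the certificate gives $\alpha_i\le\lambda\varepsilon^p$.

Consequently $\val\eqref{LD}$ is at most the fraction of indices with $|\xh_i'|>4\tau$. By Markov's inequality this fraction has mean at most $1/16$. Therefore $\E\gap_r\ge0.32-1/16\ge1/4$.

Finally, $1\le\osc(x)\le1+2(|x'|+4\tau)/\varepsilon$ and $(\E|\xh_i'|^p)^{1/p}\le\sqrt p\,\tau$. Hence $\langle\osc\rangle\le C_p\max(1,\tau/\varepsilon)$, which proves the main claim. In case (i) we have $\tau\le\varepsilon$. In case (ii) we have $\tau=\sigma\sqrt{1500r}$ and $\nu=\varepsilon^2/\sigma^2$.
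\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}, with \eqref{eq:nu}, determine the required level. For Gaussian data with any covariance, the least level that guarantees a sufficiently small fixed relative error for all piecewise polynomial losses of degree at most $p$ is of order $1+m_\varepsilon$.

\begin{remark}[The normalization]
With several pieces, $\langle\osc\rangle$ cannot be replaced by the range of $\E^\Q[g]$. If the constant $1$ in the construction is changed to $0.32$, then $g$ is constant, yet the same proof gives $\E\gap_r\ge0.3$.
\end{remark}

\section{Application to Portfolio Optimization}\label{sec:port}

We apply the results to the mean-CVaR model of \cite{DHCLJ}, with Wasserstein order $p$ at least the degree of the asset losses $c_1,\dots,c_M$. Let $\pi$ be a portfolio in the unit simplex, and write $c_\pi=\sum_e\pi_ec_e$. For risk aversion $\gamma\ge0$ and confidence parameter $\beta\in(0,1]$, the task is to minimize over $\pi$ and $t\in\R$ the function
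\[
R(\pi,t)=\max_{\Q\in\Ball}\E^\Q\max\Big\{c_\pi+\gamma t,\ \Big(1+\frac\gamma\beta\Big)c_\pi+\Big(1-\frac1\beta\Big)\gamma t\Big\}.
\]
The negative of the integrand is a loss with $J=1$ and $K=2$. Let $-R_r(\pi,t)$ be the corresponding value of \eqref{LD}. Since $\eta_1=1$, the constraints are affine in $(\pi,t)$, so minimizing $R_r$ is a single SDP.

\begin{proposition}[\textbf{Portfolio optimization}]
Let $\mathcal B_r$ and $\osc$ be formed from the family $\{c_1,\dots,c_M\}$, and let $r\ge\max(d,\nu)$. Then, for all $(\pi,t)$ simultaneously,
\[
R(\pi,t)\le R_r(\pi,t)\le R(\pi,t)+(1+\gamma/\beta)\,\mathcal B_r .
\]
Hence a minimizer of $R_r$ has expected suboptimality at most $C_p(1+\gamma/\beta)\sqrt{\nu/r}\,\langle\osc\rangle$, for any number of assets and risk factors.
\end{proposition}

\begin{proof}
The derivatives of the two pieces in $\xi$ do not depend on $t$. They are convex combinations of the derivatives of the $c_e$, multiplied by a factor of modulus at most $1+\gamma/\beta$. So their widths are at most $1+\gamma/\beta$ times those of $\{c_1,\dots,c_M\}$. Apply Theorem~\ref{thm:hier} for each $(\pi,t)$, and then Theorem~\ref{thm:main}.
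\end{proof}

\section{Conclusion and Outlook}\label{sec:concl}

For Wasserstein balls around noisy data, the level of the hierarchy \eqref{LD} needed for a given relative accuracy is governed by the number of directions in which the transport budget can cancel the noise. The same level suffices to recover a nearly worst-case distribution. The following questions remain open.

\begin{itemize}
\item The lower bound uses a number of pieces that is exponential in $r$. We have not shown that a single polynomial can require a level proportional to $\nu$, and the rate in Corollary~\ref{cor:ptas} may be improvable.
\item Gaussian noise enters the upper bound only through \eqref{eq:bern}. It would be useful to know which other data distributions give comparable bounds on the widths.
\item Convexity of the support keeps the conditional means feasible. Non-convex supports require a different rounding.
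\item We have not optimized the constants or tested \eqref{LD} numerically, so its practical cost remains to be assessed.
\end{itemize}

\appendix
\section{Technical Details}

\begin{lemma}\label{lem:hermite}
For every $n\ge1$ there are polynomials $\chi,\psi$ of degree at most $n$ satisfying \eqref{eq:chi}.
\end{lemma}

\begin{proof}
Let $H_i$ be the orthonormal Hermite polynomials for the standard normal law, so that $H_i'=\sqrt i\,H_{i-1}$. Put $\beta=\sqrt n/2$ and
\[
\chi=c\sum_{i=0}^n\frac{\beta^i}{\sqrt{i!}}H_i,
\]
where $c\in(0,1]$ is chosen so that $\E\chi(\zeta)^2=1$. Then $\chi'=\beta\chi+\psi$ with $\psi=-c\beta^{n+1}H_n/\sqrt{n!}$. Since $n!\ge(n/\mathrm e)^n$,
\[
\E\psi(\zeta)^2\le\frac{(n/4)^{n+1}}{n!}\le\frac n4\Big(\frac{\mathrm e}4\Big)^n\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $T$ be a symmetric $q$-linear form, $q\ge2$, and let $\kappa\ge(q-1)/2$ be an integer. Then $\|T\|_{\kappa+1}\le4\,\E\|T[G]\|_\kappa$.
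\end{lemma}

\begin{proof}
The function $A(u)=\|T[u]\|_\kappa$ is a seminorm. It dominates the modulus of a linear form whose norm is the Lipschitz constant of $A$. That constant is therefore at most $\sqrt{\pi/2}\,\E A(G)$. The Gaussian Poincar\'e inequality gives $\E A(G)^2\le(1+\pi/2)(\E A(G))^2$. Hence $A_2:=(\E A(G)^2)^{1/2}\le2\E A(G)$, and it suffices to show that $\|T\|_{\kappa+1}\le2A_2$.

Let $\cL$ be a pseudo-expectation of order $\kappa+1$. Suppose first that $c<q$. The linear form $u\mapsto\cL(T[u,v_2,\dots,v_{q-c},z^c])$ is dominated in modulus by $A(u)$. Its Euclidean norm is therefore at most $A_2$, and so is the modulus of its value at $v_1$.

For $c=q$, use
\[
\cL(T[z^q])=\E\,\cL\big((G^\top z)\,T[G,z^{q-1}]\big),\qquad4G^\top z=(1+G^\top z)^2-(1-G^\top z)^2 .
\]
The functionals $\cL((1\pm G^\top z)^2\,\cdot)$ are positive of order $\kappa$. With $H=\cL(zz^\top)$, it follows that
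\[
|\cL(T[z^q])|\le\tfrac12\,\E\big[A(G)(1+G^\top HG)\big].
\]
The matrix $H$ is positive semi-definite with trace one, so $\E(G^\top HG)^2\le3$. By the Cauchy--Schwarz inequality, the right side is at most $\frac12(1+\sqrt3)A_2\le2A_2$.
\end{proof}

\end{document}
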